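\documentclass[aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amsfonts}

\begin{document}
\title{A symmetry proof of the critical transient in the two-task
Barab\'asi model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the exact transient found by Gabrielli and
Caldarelli for the Barab\'asi priority queue with two tasks, a fresh
initial list, and independent priorities with a common continuous
distribution. When the most urgent task is always executed, the
$\tau^{-2}$ waiting time law and the independence of the old priority
from the selection history both follow from the equal likelihood of all
orderings of the priorities. When the most urgent task is chosen with
probability $p$, and a random one otherwise, one scalar linear
recursion gives the transient without approximation. For $0<p<1$ the
longest relaxation time is $1/\ln[2/(1+p)]$, which diverges as $p\to1$.
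\end{abstract}
\maketitle

The time that people take to answer a message or to finish a job often
has a distribution with a much heavier tail than a Poisson process
would produce \cite{Barabasi05,VODGKB06}. Barab\'asi \cite{Barabasi05}
traced this to the habit of doing the most urgent thing first, and
described that habit by a queue with priorities. If the habit is
followed strictly, the queue never settles, and its waiting times
reflect a transient. Gabrielli and Caldarelli \cite{GC07} computed this
transient for a list of two tasks. In this paper we show that their
solution can be read off from a permutation symmetry, and we replace
their approximate treatment of the relaxation by an exact one.

The list holds $L$ tasks, whose priorities are independent and have a
common continuous distribution function $F$. At each step one task is
executed and a fresh one takes its place. With probability $p$ the
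executed task is the one of highest priority, and with probability
$1-p$ it is chosen uniformly. Unless stated otherwise, $L=2$. For
$0<p<1$, V\'azquez \cite{Vazquez05} found the stationary waiting time
law, which decays as $\tau^{-1}$ below a cutoff. For $p=1$,
Ref.~\cite{GC07} found a $\tau^{-2}$ tail instead. Its proof uses Run
Time Statistics \cite{Marsili}: a conditional density is updated by
Bayes' rule, the updates are solved along every branch of the tree of
histories, and the conditional probabilities are multiplied along a
branch.

The shortest earlier route that we know is due to Komj\'athy, Simon and
V\'ag\'o \cite{KSV12}. They observed that for $p=1$ the task left in
the list has the lowest priority seen so far, so that the dynamics is a
process of records. In their Sec.~3.2 they prove by a multiple integral
that the record indicators are independent, and then obtain the tail of
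the time between records as a product. We keep their observation and
need neither of the two later steps. The waiting time law comes from
asking which task is the lowest at a single time. The same symmetry
gives the old priority conditional on the whole history. Such symmetry
arguments are classical for records and ranks
\cite{Renyi62,Feller,ABN}, and we claim no new fact about records. For
$p<1$ we borrow the division of steps into three types from
Ref.~\cite{KSV12} and the use of a priority threshold from Anteneodo
\cite{Anteneodo09}. Those papers use these devices to compute the
stationary state. No result of the cited works is assumed below.

Number the tasks $0,1,2,\ldots$ in order of arrival, and let $x_j$ be
the priority of task $j$. Replacing $x_j$ by $F(x_j)$ makes the
priorities uniform on $[0,1]$ and almost surely preserves their order.
We therefore take them uniform, and ignore ties, which have probability
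zero. For general $F$ one replaces $x$ by $F(x)$ in the tail
probabilities below, and the laws of paths and waiting times are
unchanged. At step $t=0,1,\ldots$ the list consists of the \emph{new}
task $t+1$ and an \emph{old} task of priority $X_t$, with $X_0=x_0$. We
write $N$ or $O$ according to which of the two is executed. The letters
of steps $0,\ldots,t-1$ form the \emph{selection path} $\omega$ of
length $t$. Conditional on $\omega$, let $p_O(x,t)$ be the density of
$X_t$, and let $\mu_N(t)$ and $\mu_O(t)$ be the probabilities of the
next letter. Finally, $P(\tau;t_0)$ is the probability that the task
which is new at step $t_0$ is executed at step $t_0+\tau$.

The main result of Ref.~\cite{GC07} is the following. \emph{Let $L=2$
and $p=1$. For every $t\ge0$ and every selection path of length $t$,}
\begin{gather}
p_O(x,t)=(t+1)(1-x)^t,
\label{density}\\
\mu_O(t)=1-\mu_N(t)=\frac{1}{t+2}.
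\label{letter}
\end{gather}
\emph{For every $t_0\ge0$ one has $P(0;t_0)=(t_0+1)/(t_0+2)$ and}
\begin{equation}
P(\tau;t_0)=\frac{1}{(t_0+\tau+1)(t_0+\tau+2)},\quad \tau\ge1 .
\label{wait}
\end{equation}

We now prove it. Each step removes the higher of two priorities, so
$X_t=\min(x_0,\ldots,x_t)$. The survivor of step $t$ is thus the lowest
of the tasks $0,\ldots,t+1$. All orderings of these tasks are equally
likely, so for $0\le j\le t+1$
\begin{equation}
\Pr[\text{task $j$ is in the list after step $t$}]=\frac1{t+2}.
\label{sym}
\end{equation}

The event $X_t>x$ says that $(x_0,\ldots,x_t)$ lies in the cube
$(x,1]^{t+1}$. By symmetry each ordering fills the same fraction
$1/(t+1)!$ of this cube as of the unit cube. The ordering determines
the path, and a sum over the orderings that produce $\omega$ gives
\begin{equation}
\Pr[\omega,\;X_t>x]=\Pr[\omega]\,(1-x)^{t+1}.
\label{cube}
\end{equation}
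Hence $X_t$ is independent of the path and has the density
(\ref{density}). The next letter depends only on $X_t$ and the fresh
priority $x_{t+1}$, so it too is independent of the path. It is $O$
exactly when task $t+1$ survives step $t$, and Eq.~(\ref{sym}) gives
Eq.~(\ref{letter}).

For the waiting time, put $j=t_0+1$ and $t=t_0+\tau$ in
Eq.~(\ref{sym}):
\begin{equation}
\Pr[\text{waiting time}>\tau]=\frac{1}{t_0+\tau+2},\quad\tau\ge0 .
\label{tail}
\end{equation}
The value at $\tau=0$ gives $P(0;t_0)$, and the difference of
consecutive values is Eq.~(\ref{wait}). This completes the proof.

Equation~(\ref{tail}) shows that the waiting time is almost surely
finite and has infinite mean. Its derivation used only
Eq.~(\ref{sym}), and it works for every $L\ge2$ when $p=1$ and the
initial list is fresh. The survivors of step $t$ are then the $L-1$
lowest of $t+L$ tasks \cite{KSV12}, and the right side of
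Eq.~(\ref{tail}) becomes $(L-1)/(t_0+\tau+L)$.

We turn to the approach to stationarity for $L=2$ and any $p\in[0,1]$.
Put $q=(1-p)/2$. Independently of everything else, a step is a
\emph{comparison} with probability $p$, a \emph{blind removal of the
new task} with probability $q$, or a \emph{blind removal of the old
task} with probability $q$. Fix $x\in(0,1]$. Call a step \emph{neutral}
for $x$ if it is a blind removal of the new task, or a comparison in
which the new priority exceeds $x$. Independently of the past, this
happens with probability
\begin{equation}
\lambda(x)=q+p(1-x)=1-(q+px)<1 .
\label{lambda}
\end{equation}
There are two disjoint ways to have $X_{t+1}>x$. Either $X_t>x$ and
step $t$ is neutral, or the old task is removed blindly and
$x_{t+1}>x$. Therefore $G_t(x)=\Pr[X_t>x]$ obeys
\[
G_{t+1}(x)=\lambda(x)\,G_t(x)+q(1-x),\quad G_0(x)=1-x .
\]
The distance from the fixed point is multiplied by $\lambda(x)$ at each
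step, so
\begin{gather}
G_t(x)=\frac{q(1-x)}{q+px}+D(x)\,\lambda(x)^t,
\label{G}\\
D(x)=\frac{px(1-x)}{q+px}.\nonumber
\end{gather}

For $p<1$ the first term of Eq.~(\ref{G}) is the tail of the stationary
density $q(1-q)/(q+px)^2$ of Ref.~\cite{Vazquez05}. For $p=1$ it
vanishes, and the limiting law is the point mass at $0$.
Differentiating the second term, we find that the density of $X_t$
deviates from its limit by
\begin{equation}
\delta\rho_1(x,t)=p\,t\,D(x)\lambda(x)^{t-1}-D'(x)\lambda(x)^t
\label{dev}
\end{equation}
for $0<x<1$. If $p=0$ there is no transient. If $p>0$, then $D(x)>0$,
and the deviation decays exponentially, up to a factor linear in $t$,
with time constant
\begin{equation}
\xi(x)=-\frac{1}{\ln(1-q-px)}.
\label{xi}
\end{equation}
For $0<p<1$ the longest relaxation time is therefore
\begin{equation}
\sup_x\xi(x)=\frac{1}{\ln[2/(1+p)]},
\label{ximax}
\end{equation}
which is finite and grows as $2/(1-p)$ when $p\to1$. For $p=1$ one has
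$\xi(x)\sim1/x$ as $x\to0$, so relaxation is arbitrarily slow just
where the limiting law is concentrated. These conclusions were reached
in Ref.~\cite{GC07} from an approximate equation with rate $q+2px$.
Equation~(\ref{G}) shows that the exact loss per step is $q+px$.

The same neutral steps determine the waiting times. A new task of
priority $x$ survives its first step $t_0$ with probability
$q+pG_{t_0}(x)$. It then stays exactly as long as the steps are neutral
for $x$. Thus, for $\tau\ge1$,
\[
P(\tau;t_0)=\int_0^1(q+pG_{t_0})\,\lambda^{\tau-1}(1-\lambda)\,dx ,
\]
which is the integral used at stationarity in Ref.~\cite{Vazquez05}.
By Eq.~(\ref{G}),
\[
(q+pG_{t_0})(1-\lambda)=q(1-q)+p^2x(1-x)\lambda^{t_0}.
\]
For $0<p\le1$, $t_0\ge0$ and $\tau\ge1$ we obtain
\begin{align}
P(\tau;t_0)={}&\frac{1-p^2}{4p}\,\frac{(1-q)^\tau-q^\tau}{\tau}
\nonumber\\
&+p^2\int_0^1x(1-x)\,\lambda(x)^{t_0+\tau-1}dx .
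\label{full}
\end{align}
We have not seen this decomposition in the literature. Its first term
is the stationary law of Ref.~\cite{Vazquez05}, where waiting times are
counted from $1$ rather than $0$. Its second term is the transient,
which depends on $t_0$ and $\tau$ only through their sum. At $p=1$ the
first term vanishes and the second is Eq.~(\ref{wait}).

The transient is positive for all $\tau\ge1$ and is compensated at
$\tau=0$. Its sum over $\tau\ge1$ is therefore the total variation
distance between $P(\,\cdot\,;t_0)$ and its limit as $t_0\to\infty$:
\[
d(t_0)=p\int_0^1D(x)\,\lambda(x)^{t_0}\,dx .
\]
For $0<p<1$, since $D>0$ on $(0,1)$, we have
$d(t_0)^{1/t_0}\to\sup_x\lambda(x)=(1+p)/2$. The waiting time law thus
relaxes with the time constant (\ref{ximax}). For $p=1$ the integral
equals $1/(t_0+2)$, and there is no finite relaxation time.

The description of individual paths for $p<1$, given in
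Ref.~\cite{GC07} by a recursion on densities, also reduces to the
extremal case. Fix the types of the first $t$ steps. Then $X_t$ is the
minimum over a fixed set of $k$ tasks. These are the survivor of the
last blind removal of an old task (task $0$ if there was none) and the
tasks that entered at later comparisons. The letters of those
comparisons form a $p=1$ path for these $k$ tasks. Every other letter
is fixed by the types or depends only on earlier tasks. By
Eqs.~(\ref{density}) and (\ref{letter}), given the types and the path,
$X_t$ exceeds $x$ with probability $(1-x)^k$, and a further comparison
yields $O$ with probability $1/(k+1)$. The letters are therefore
produced by a Markov chain that starts at $k=1$ and moves as
\[
k\to
\begin{cases}
(N,\,k) & \text{with probability } q,\\
(O,\,1) & \text{with probability } q,\\
(N,\,k+1) & \text{with probability } pk/(k+1),\\
(O,\,k+1) & \text{with probability } p/(k+1).
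\end{cases}
\]
If $w_\omega(k)$ is the probability that this chain spells $\omega$ and
ends at $k$, then Eq.~(\ref{cube}) generalizes to
$\Pr[\omega,\,X_t>x]=\sum_k w_\omega(k)(1-x)^k$.

In summary, the critical transient of the two-task Barab\'asi model at
$p=1$ expresses one fact: every task seen so far is equally likely to
be the one still waiting. The same symmetry makes the old priority
independent of the selection history. For $0<p<1$ a single linear
recursion separates the stationary state from the transient exactly,
and shows that the longest relaxation time diverges as $2/(1-p)$ in the
extremal limit.

\begin{thebibliography}{99}

\bibitem{Barabasi05} A.-L. Barab\'asi, Nature (London) {\bf 435}, 207
(2005).

\bibitem{VODGKB06} A. V\'azquez, J. G. Oliveira, Z. Dezs\H{o},
K.-I. Goh, I. Kondor, and A.-L. Barab\'asi, Phys. Rev. E {\bf 73},
036127 (2006).

\bibitem{GC07} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett.
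{\bf 98}, 208701 (2007); arXiv:physics/0702110.

\bibitem{Vazquez05} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701
(2005).

\bibitem{Marsili} M. Marsili, J. Stat. Phys. {\bf 77}, 733 (1994).

\bibitem{KSV12} J. Komj\'athy, K. Simon, and L. V\'ag\'o, {\em A
generalization of Barab\'asi priority model of human dynamics},
arXiv:1210.6557 (2012).

\bibitem{Renyi62} A. R\'enyi, {\em Th\'eorie des \'el\'ements saillants
d'une suite d'observations}, Ann. Fac. Sci. Univ. Clermont-Ferrand
{\bf 8}, 7 (1962).

\bibitem{Feller} W. Feller, {\em An Introduction to Probability Theory
and Its Applications}, Vol.~II, 2nd ed. (Wiley, New York, 1971),
Sec.~I.5.

\bibitem{ABN} B. C. Arnold, N. Balakrishnan, and H. N. Nagaraja,
{\em Records} (Wiley, New York, 1998).

\bibitem{Anteneodo09} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131
(2009); arXiv:0907.4687.

\end{thebibliography}
\end{document}
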